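\documentclass[reprint,onecolumn,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Maj}{Maj}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Designed $M$-Layer Lifts Make Greedy Descent Universal\\ on Regular $\pm J$ Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $M$-layer lift copies an Ising model $M$ times and permutes its bonds among the copies. Simulations indicate that lifting helps greedy descent, but it has not been known how much it can help. We determine this for zero-field models with couplings $\pm1$ on connected regular graphs of degree at least three. We allow a separate permutation on each directed edge, chosen without knowledge of the couplings, and the spins start uniformly at random. For every polynomial-size circuit that maps couplings to configurations, there is a lift with polynomially many layers on which greedy descent matches the energy that the circuit reaches on a gauge-equivalent instance. With high probability, this happens in almost all layers after one ordered sweep. With a different lift, it happens in a prescribed layer after a typical number of polynomially many random-order sweeps, ties being broken by quenched random signs. The mechanism uses loops in two ways: unrolled loops amplify and store bits, and frustrated loops negate them. At fixed degree, with boundedly many layers and random-order sweeps, the best achievable energy for random couplings is exactly that of local algorithms. On the square lattice, suitable lifts reduce the residual energy per spin as a power of $M$, uniformly in the system size and the couplings. In contrast, symmetric lifts of graphs of large girth give no gain in a bounded number of random-order sweeps. Our wirings are designed edge by edge, and the positive results do not cover permutations drawn from a single mixing kernel.
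\end{abstract}

\maketitle

\section{Introduction}

Greedy descent on a spin glass stops at the first local minimum that it meets. The frustration responsible for these minima is a property of loops, since on a tree every coupling can be made ferromagnetic by a change of gauge~\cite{toulouse}. The $M$-layer construction alters the loops of a model while keeping its local interactions. It takes $M$ copies of the graph and permutes the copies of each edge. It has long been used to interpret the Bethe approximation and to compute corrections to it~\cite{vontobel,altieri}.

Leleu, Reifenstein, Yamamura and Ganguli recently proposed using the construction for optimization~\cite{leleu}. They run an unmodified local update on the lift and evaluate each layer with the original Hamiltonian. In their simulations the residual energy of a zero-temperature quench falls roughly as a power of $M$. They draw the permutations from a ring-shaped kernel, and note that this is one choice in a large design space. They leave open both richer, problem-dependent wirings and complexity-theoretic statements about the method. Behind these lies a basic question: if the couplings, the update rule and the random start are all fixed, what can be achieved by choosing the permutations?

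This work answers the question for $\pm1$ couplings on regular graphs. We let the permutations depend on the graph but not on the couplings, so one wiring must serve every instance on that graph and cannot contain the solutions. Three features then appear to limit the dynamics. There is no constant signal, because the start is random and symmetric under a global flip. There is no local negation, because on a tree the update is a monotone function in a suitable gauge. Finally, each spin is read only once per neighboring site, so a signal that is sent outward is diluted by noise. We show that all three can be overcome.

For context, zero-temperature Ising dynamics is known to simulate circuits when the circuit and its input are written into the initial configuration. Moore proved this in three dimensions~\cite{moore}, and Montealegre and R\'ios-Wilson recently treated the two-dimensional majority rule~\cite{montealegre}. Circuits can also be encoded in ground states by designing the couplings~\cite{crosson,gu}. Neither resource is available here: the initial configuration is noise, and the couplings are the unknown input. Replicated annealing~\cite{baldassi,angelini} also uses many copies, but adds interactions between them. We know of no earlier theorem showing that a lift improves the energy reached by a quench.

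Several of our tools are classical. Representing a bit by a randomly permuted bundle of wires is von Neumann's multiplexing~\cite{vonneumann}. We also use monotone shifting~\cite{kleitman,benor}, Post's description of the functions generated by majority~\cite{post}, and Angluin's covering argument for local computation~\cite{angluin}. The new ingredients are a coupling-independent amplifier on the universal cover, a NOT gate built from frustration, and a way of freezing the noise in a lift that has no energy function.

Section~\ref{sec:method} defines the lifts and the dynamics, and Sec.~\ref{sec:results} states the results. Section~\ref{sec:signals} shows how reliable signals emerge from a random start. Section~\ref{sec:logic} uses frustration to compute with them. The appendices contain the converse bounds and the construction of the permutations.

\section{Method}\label{sec:method}

\subsection{Ising model}

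Throughout, $G=(V,E)$ is a connected simple $d$-regular graph with $V=\{1,\dots,N\}$ and $d\ge3$. For couplings $J\in\{\pm1\}^E$, the Hamiltonian is
\begin{equation}
H_J(x)=-\sum_{ij\in E}J_{ij}x_ix_j ,\qquad x\in\{\pm1\}^V .
\end{equation}
A gauge $s\in\{\pm1\}^V$ acts by $J^s_{ij}=s_iJ_{ij}s_j$, so that $H_{J^s}(x)=H_J(sx)$. We fix a spanning tree of $G$, and write $\hat J$ for the gauge transform of $J$ that equals $+1$ on this tree. A subgraph is \emph{frustrated} if the product of the couplings along one of its cycles is $-1$. We write $B(i,R)$ for the subgraph induced by the sites within distance $R$ of $i$. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Oblivious $M$-layer lifting}

A \emph{lift} assigns a permutation $\pi_{ij}$ of $\{1,\dots,M\}$ to each ordered pair of adjacent sites. The spin $(i,\alpha)$ \emph{reads} the spin $(j,\pi_{ij}(\alpha))$. The lift is \emph{symmetric} if $\pi_{ji}=\pi_{ij}^{-1}$ for all pairs. As in Ref.~\cite{leleu}, we allow asymmetric lifts.

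A lift is \emph{oblivious} if it is chosen independently of $J$. It may be random, and all probabilities include this randomness. Reference~\cite{leleu} samples every $\pi_{ij}$ from one kernel $Q$, which is a special case.

\subsection{Greedy dynamics}

The spins start independent and uniform in $\{\pm1\}$. An update is
\begin{equation}\label{eq:update}
x_{i,\alpha}\leftarrow\sign\Big(\sum_{j\in\partial i}J_{ij}\,x_{j,\pi_{ij}(\alpha)}\Big).
\end{equation}
Each spin has an independent fair sign, drawn once, which it adopts when the sum vanishes. A \emph{sweep} updates every spin once. We consider two protocols.

\begin{itemize}
\item[\textbf{O.}] One ordered sweep. The layers are visited in increasing order, and so are the sites within each layer.
\item[\textbf{R.}] A number $t$ of sweeps, each in an independent uniformly random order, with $t$ uniform in $\{1,\dots,T\}$.
\end{itemize}

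Protocol O is zero-temperature Glauber dynamics with a systematic scan. Protocol R uses the sweeps of Ref.~\cite{leleu}. For odd $d$ there are no ties, while for even $d$ it differs from Glauber dynamics in that the tie signs are not redrawn. At the end, the layer $x^\alpha=(x_{i,\alpha})_{i\in V}$ is evaluated by $H_J(x^\alpha)$. No vote or other post-processing is applied.

\section{Results}\label{sec:results}

\subsection{Polynomially many layers}

\begin{theorem}[Universality]\label{thm:poly}
Let $A$ be a Boolean circuit with $S\ge1$ gates that maps couplings on $G$ to configurations, and let $0<\varepsilon<1/2$. For each of the two protocols there is an oblivious lift with $M\le(NS/\varepsilon)^C$, and for protocol R a horizon $T\le(NS/\varepsilon)^C$, with the following property. For every $J\in\{\pm1\}^E$, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:main}
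H_J(x^\alpha)\le H_{\hat J}\big(A(\hat J)\big)
\end{equation}
holds for at least $(1-\varepsilon)M$ layers under protocol O, and for one prescribed layer under protocol R.
\end{theorem}

The constant $C$ does not depend on $d$, so complete graphs are included. Randomized circuits are covered by drawing their random bits together with the lift.

The gauge in Eq.~\eqref{eq:main} does not affect worst-case guarantees on the energy. It does not affect guarantees for uniformly random $J$ either. Indeed, one can replace $A$ by $J\mapsto sA(J^s)$ with $s$ uniform, and then $\hat J^s$ is again uniform. Since the dynamics can itself be simulated efficiently, Theorem~\ref{thm:poly} identifies the optimization power of polynomial lifts with that of polynomial-size circuits.

\subsection{Boundedly many layers}

An \emph{$R$-local algorithm} $A$ outputs at each site $i$ a function $A_i$ of the couplings in $B(i,R)$. This function may depend arbitrarily on $i$ and $G$. Let $e_R(G)$ be the minimum of $\E H_J(A(J))/N$ over such algorithms, for uniform $J$. Additional random bits do not lower this minimum, so factor-of-i.i.d.\ algorithms of radius $R$ are included.

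We write $e$ for the final energy per spin. Under protocol O it is averaged over all layers. Under protocol R it is that of a prescribed layer.

\begin{theorem}[Linear-time threshold]\label{thm:local}
\leavevmode
\begin{enumerate}
\item[(i)] For all $d\ge3$, $R\ge1$ and $\varepsilon>0$ there are $M$ and $T$, independent of $G$, with the following property. For every $R$-local algorithm $A$ on $G$ and each protocol, some oblivious lift with at most $M$ layers satisfies, for every $J$,
\begin{equation}\label{eq:local}
\E\, e\le \frac1N\,\E_s H_{J^s}\big(A(J^s)\big)+\varepsilon ,
\end{equation}
where $s$ is a uniform gauge. In particular, $\E e\le e_R(G)+\varepsilon$ is achievable for uniform $J$.
\item[(ii)] Let $J$ be uniform. In every oblivious lift, of any size, every layer satisfies
\[
\frac1N\,\E H_J(x^\alpha)\ge e_R(G)-2d\,\frac{(dT)^R}{R!}
\]
after at most $T$ random-order sweeps, for all $R\ge1$.
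\end{enumerate}
\end{theorem}

Thus, along any sequence $G_N$ of $d$-regular graphs with random couplings, the best energy that protocol R can approach with bounded $M$ and $T$ is exactly $\inf_R\limsup_N e_R(G_N)$. No assumption on the girth is needed.

\subsection{Symmetric lifts}

A symmetric lift is an ordinary Ising model, on which Eq.~\eqref{eq:update} descends an energy. It is natural to attribute the benefit of lifting to this landscape. On locally tree-like graphs and over bounded times, however, any gain must come from asymmetry.

\begin{theorem}\label{thm:sym}
Let $G$ have girth greater than $2R+2$. Let $x^\alpha$ be a layer of a symmetric lift after $T$ random-order sweeps, and let $x$ be the state of the unlifted model after $T$ such sweeps. Then, for every $J$,
\[
\E H_J(x^\alpha)\ge\E H_J(x)-4dN\,\frac{(dT)^R}{R!}.
\]
\end{theorem}

\subsection{Consequences for benchmark families}

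\begin{corollary}\label{cor}
The following statements hold for either protocol, with suitable oblivious lifts, couplings $\pm1$ and $0<\varepsilon<1/2$.
\begin{enumerate}
\item[(a)] On the periodic $n\times n$ square lattice, $n\ge3$, for every $J$, some layer is an exact ground state with probability at least $1-\varepsilon$, using $M,T\le(N/\varepsilon)^C$.
\item[(b)] On the same lattice, $\E e\le\min_xH_J(x)/N+\varepsilon$ for every $J$, using $M,T\le\varepsilon^{-C}$ whatever the value of $n$.
\item[(c)] On every $G$ and for every $J$, with probability at least $1-\varepsilon$, some layer satisfies at least $0.878$ times the optimal number of bonds, using $M,T\le(N/\varepsilon)^C$.
\item[(d)] In the Sherrington--Kirkpatrick model with uniform $J$, for fixed $\varepsilon$ and with probability tending to one, some layer has energy at most $(1-\varepsilon)\min_xH_J(x)$, using $M,T\le N^{O(1)}$.
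\item[(e)] On complete graphs, lifts with $M,T\le N^{O(1)}$ that contain a ground state with probability at least $1/2$ for every $J$ exist if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (b) is proved in Sec.~\ref{sec:lattice}. For the others we apply Theorem~\ref{thm:poly} to known algorithms.

Ground states with $\pm1$ couplings can be found in polynomial time on planar graphs~\cite{barahona} and on toroidal graphs~\cite{galluccio}, which gives (a). The Goemans--Williamson algorithm achieves a ratio above $0.878$ for signed bonds~\cite{gw}, which gives (c).

Montanari's polynomial-time algorithm reaches a fraction $1-\varepsilon$ of the optimum for independent sub-Gaussian couplings, provided the Parisi measure has support $[0,q_\beta]$ for all large $\beta$~\cite{montanari}. Lopatto has proved this hypothesis for all $\beta>1$~\cite{lopatto}. This gives (d).

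If $\mathrm{NP}\subseteq\mathrm{P/poly}$, then ground states have polynomial-size circuits, and the lifts in (e) exist. Conversely, suppose that they exist. For each $J$, all of $|E|+1$ independent runs fail with probability at most $2^{-|E|-1}$. Hence one fixed choice of the lifts and of all other randomness succeeds for every $J$. Simulating these runs and keeping the best layer gives a polynomial-size circuit. The problem that it solves is NP-hard, being correlation clustering with two clusters~\cite{giotis}.
\end{proof}

\section{Signals on the Universal Cover}\label{sec:signals}

\subsection{Scope and outline}

We first work with feed-forward networks, and embed them in a lift afterwards.

A \emph{network} is a finite acyclic collection of gates, each located at a site. A gate at $i$ has one input for each neighbor $j$. This input is either \emph{free}, in which case it receives an independent fair sign, or wired to a gate at $j$. A gate at $j$ is read by at most one gate at each neighbor $i$. The value of a gate is given by Eq.~\eqref{eq:update}, with its own tie sign. The \emph{depth} is the largest number of gates on a directed path.

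Networks will execute \emph{programs}. A program manipulates signs located at sites, uses each sign at most once, and has five instructions:
\begin{itemize}
\item \textsc{seed} creates an independent fair sign at a site;
\item \textsc{copy} duplicates a sign;
\item \textsc{move} turns a sign $y$ at $j$ into $J_{ij}y$ at a neighbor $i$;
\item \textsc{vote} forms the majority $\Maj$ of three signs at one site;
\item \textsc{output} declares a sign to be the result at its site.
\end{itemize}
There is no instruction for a constant or for negation.

A \emph{bundle} is a list of $L$ gates at one site, and its magnetization $m$ is their average value. It \emph{carries} the sign $y$ if $ym\ge\eta$, where $\eta=d^{-100}$. The main result of this section is that each instruction can be executed reliably on bundles.

\begin{proposition}\label{prop:modules}
Let $0<p<1/2$ and $K=(d\log(2/p))^C$. There is $L\le K$ such that each instruction is implemented by a randomly wired module of at most $K$ gates, all within distance $K$ of its site. The law of the wiring does not depend on $J$.

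For every $J$, and conditionally on all earlier gates, if the input bundles carry the arguments, then with probability at least $1-p$ the output bundles carry the result. For \textsc{output}, the result is the value of one unread gate. The signs produced by different \textsc{seed} modules are independent and fair.
\end{proposition}

The embedding is given by the next statement, which is proved in Appendices~\ref{app:perm} and~\ref{app:freeze}.

\begin{proposition}\label{prop:embed}
Consider a network of depth at most $D$ with at most $W$ gates at each site. Suppose that it has one unread output gate at each site, and let $y$ be the output configuration. The following lifts depend only on the network and on the stated parameters, and the conclusions hold for every $J$.
\begin{enumerate}
\item[(a)] For $0<\varepsilon<1$ there is a lift with $M\le C(D+d)W/\varepsilon$ such that, under protocol O, one layer has the law of $y$. At least $(1-\varepsilon)M$ layers have energy no larger than that layer.
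\item[(b)] Let $r\ge2D+3$, $\ell=dW\max_i|B(i,r)|$ and $T\ge1$. There is a lift with $M\le DW+1+10dT\ell$ such that, under protocol R, a prescribed layer differs from a random configuration $y'$ on at most
\[
Cd^2D\ell^2N\,T^{-1/10}
\]
sites in expectation. For every edge $ij$, the pair $(y'_i,y'_j)$ has the law of $(y_i,y_j)$. If $r\ge N$, then $y'$ has the law of $y$.
\end{enumerate}
\end{proposition}

\subsection{Operations on bundles}

For independent signs $\sigma_j$ with means $m_j$, put
\[
F(m_1,\dots,m_d)=\E\sign\Big(\sum_j\sigma_j\Big),\qquad\sign0=0 .
\]
This function is odd and multilinear, and it is nondecreasing and $1$-Lipschitz in each argument. With $n=\lfloor d/2\rfloor$, its partial derivatives at the origin equal
\begin{equation}\label{eq:c}
c=4^{-n}\binom{2n}{n}\ge\frac1{2\sqrt n}\ge\frac1{\sqrt{2d}} .
\end{equation}

We take $L$ divisible by $6$ and build new bundles in two ways.

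\emph{Reading.} Create $L$ gates at $i$. For each neighbor $j$, either leave all the corresponding inputs free and set $m_j=0$, or wire them to a given bundle at $j$ by an independent uniform bijection. Given the earlier gates, the new magnetization has mean $F((J_{ij}m_j)_{j\in\partial i})$.

\emph{Pooling.} Join uniformly random halves or thirds of given bundles at one site. Complete the list, if necessary, with \emph{blank} gates, whose inputs are all free. The new magnetization has the corresponding weighted average as its mean.

In both cases, transposing two entries of a bijection, or redrawing the free inputs and tie sign of one gate, changes the magnetization by at most $4/L$. Exposing these choices one at a time gives a martingale with at most $(d+1)L$ steps. By Azuma's inequality, a deviation from the mean greater than $\delta$ has probability at most
\begin{equation}\label{eq:azuma}
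2\exp\Big(-\frac{\delta^2L}{32(d+1)}\Big).
\end{equation}
We call the operation \emph{accurate} if no such deviation occurs. We fix
\[
\gamma=\log_9(3/2),\qquad\rho_0=\lceil101/\gamma\rceil,\qquad\delta=d^{-\rho_0-3}.
\]
Errors obey $\Delta_t\le d\Delta_{t-1}+\delta$. After $t$ levels of accurate readings, the magnetizations therefore differ from their ideal values by at most $d^t\delta$.

\subsection{Amplification by closed walks}

A single reading multiplies a weak signal by $c<1$. The loss can be reversed because there are many closed walks along which the signal can return.

Consider a bundle with magnetization $m$ at a site $o$. Root the universal cover of $G$, which is the $d$-regular tree, above $o$. Let $|v|$ be the distance of a tree vertex $v$ from the root. For $1\le t\le50$ and $|v|\le\min(t,50-t)$, place a bundle $X_t(v)$ at the site below $v$. It reads $X_{t-1}(u)$ from each tree neighbor $u$ for which that bundle exists, and its other inputs are free. Here $X_0$ exists only at the root, where it is the input. The output of this \emph{amplifier} is $X_{50}$ at the root.

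The neighbors of a tree vertex lie above distinct sites, so this is a network. Different tree vertices use different gates even when they lie above the same site. We may therefore gauge all couplings on the tree to $+1$. The ideal output magnetization is then a function $\varphi(m)$ that does not depend on $G$ or $J$, apart from the degree.

\begin{lemma}\label{lem:amp}
The function $\varphi$ is odd, and $\varphi(m)\ge4\min(m,\eta)$ for $0\le m\le1$.
\end{lemma}

\begin{proof}
The function is odd and nondecreasing because $F$ is. The derivative $\varphi'(0)$ is $c^{50}$ times the number of closed walks of length $50$ from the root. Each Dyck path of this length gives at least $(d-1)^{25}$ such walks. By Eq.~\eqref{eq:c}, $c^2(d-1)\ge1/3$. Hence
\[
\varphi'(0)\ge 3^{-25}\,\frac1{26}\binom{50}{25}>5 .
\]
Unrolling the recursion into a formula expresses $\varphi(m)$ as the mean of a $\pm1$-valued function of at most $d^{50}$ independent signs of mean $m$, together with some fair signs. Thus $|\varphi''|\le d^{100}$. For $m\le\eta$ we obtain $\varphi(m)\ge5m-d^{100}m^2/2\ge4m$, and monotonicity gives the rest.
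\end{proof}

Assume that all operations are accurate. Since $d^{50}\delta\le\eta/(2d)$, an amplifier turns a bound $ym\ge a$ with $\eta/(2d)\le a\le\eta$ into $ym\ge2a$. Therefore $\lceil\log_2(2d)\rceil$ successive amplifiers turn any bundle with $ym\ge\eta/(2d)$ into one that carries $y$.

For \textsc{copy}, split the bundle into two random halves, complete each with blank gates, and amplify. For \textsc{move}, read the bundle from the neighboring site with all other inputs free, and amplify. Before amplification the signal is at least $\eta/2-\delta$ in the first case and $c\eta-\delta$ in the second. Both exceed $\eta/(2d)$.

\subsection{Restoration to full amplitude}

Let $f(m)=F(m,\dots,m)$. We claim that
\begin{equation}\label{eq:odds}
\artanh f(m)\ge d^\gamma\artanh m\qquad(0\le m<1).
\end{equation}
The majority of three independent signs with odds $z=(1+m)/(1-m)$ has odds $z^2(z+3)/(3z+1)$. This is at least $z^{3/2}$, because $(\sqrt z-1)^3\ge0$. Majority is the optimal decision rule for $d$ independent noisy copies of a fair bit. It therefore does at least as well as $k=\lfloor\log_3d\rfloor$ rounds of three-fold majority. Since $d\le9^k$, we have $(3/2)^k\ge d^\gamma$, which proves Eq.~\eqref{eq:odds}.

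Suppose that a bundle at $i$ carries $y$. For each of the $d^\rho$ walks of length $\rho$ from $i$, copy the sign and move it along the walk. Now proceed inward. For each shorter walk, place at its endpoint a bundle that reads the bundles of its $d$ one-step extensions. Every coupling is traversed twice, so the signs cancel. By monotonicity and Eq.~\eqref{eq:odds}, the bundle of the empty walk satisfies
\[
ym\ge\tanh(d^{\gamma\rho}\eta)-d^\rho\delta .
\]
For $\rho=\rho_0$, this is at least $\tanh3-1/27>0.9$.

For \textsc{vote}, restore the three arguments in this way and pool a third of each. If $y$ is their majority, then $ym\ge(0.9+0.9-1)/3-\delta\ge\eta$.

For \textsc{output}, use the same inward tree with single gates instead of bundles. At each leaf use a uniformly chosen gate from the bundle of that walk. Given these bundles, the leaves are independent, each with bias at least $\eta$ in the correct direction. The root is then wrong with probability at most $\exp(-2d^{\gamma\rho}\eta)$. This is at most $p/2$ for some $\rho\ge1$ with $d^\rho\le(d\log(2/p))^C$.

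\subsection{Spontaneous symmetry breaking}

For \textsc{seed}, start with a blank bundle and repeat the following step: apply an amplifier, then pool half of its output with $L/2$ new blank gates. Let $m_t$ be the magnetization after $t$ steps.

We need the mean of $m_{t+1}$ more precisely than Eq.~\eqref{eq:azuma} provides. Trace one output gate backward through the amplifier. This exposes at most $2d^{50}$ wires. Couple them with independent uniform choices of gates in the bundles that they read. Unless two choices coincide, the gate has the value of the ideal formula in Lemma~\ref{lem:amp}. Its conditional mean is therefore within $\beta=4d^{100}/L$ of $\varphi(m_t)$.

When $|m_t|<\eta$, it follows that $|\E[m_{t+1}\mid\text{past}]|\ge2|m_t|-\beta$. The new blank gates contribute variance $1/(2L)$. Since $(2x-\beta)_+^2\ge x^2-\beta^2$ for $x\ge0$, taking $L\ge64d^{200}$ gives
\[
\E[m_{t+1}^2\mid\text{past}]\ge m_t^2-\beta^2+\frac1{2L}\ge m_t^2+\frac1{4L}.
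\]
As $m_t^2\le1$, the expected time to reach $|m_t|\ge\eta$ is at most $4L$ from any state. After $8L\lceil\log_2(2/p)\rceil$ steps, this has happened with probability at least $1-p/2$. Once the bundle carries a sign, accurate steps preserve it, because $(4\eta-d^{50}\delta)/2-\delta\ge\eta$.

Define the seed to be the sign of the final magnetization, using an extra fair coin if that magnetization vanishes. Flipping all free inputs and tie signs shows that the seed is fair. Different seed modules use independent randomness.

Each module contains at most $L(d\log(2/p))^C$ operations. By Eq.~\eqref{eq:azuma}, a choice of $L$ of order $d^C\log(2/p)$, with $C$ large, makes all of them accurate with probability at least $1-p/2$. The bounds on size and distance are immediate from the constructions. This proves Proposition~\ref{prop:modules}. \qed

\section{Frustration as Negation}\label{sec:logic}

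\subsection{A NOT gate from unknown loops}

Let $G'$ be a connected subgraph of $G$, with a root $o$ and a spanning tree. Let $g_v$ be the product of the couplings on the tree path from $o$ to $v$. For each edge $e=uv$ of $G'$, put $\chi_e=g_uJ_{uv}g_v$. Thus $\chi=J^g$ is the gauge transform that equals $+1$ on the tree.

A program can multiply a sign at $o$ by $\chi_e$. It moves the sign to $u$, across $e$, and back to $o$. If $\chi_e=-1$, this is a NOT gate. However, the program does not know which edges have $\chi_e=-1$. The following lemma removes the need to know.

\begin{lemma}\label{lem:not}
Let $\nu=-1$ if $G'$ is frustrated, and $\nu=+1$ otherwise. A program of length polynomial in the size of $G'$, independent of $J$, maps a sign $y$ at $o$ to $\nu y$ at $o$.
\end{lemma}

\begin{proof}
For a nonempty set $U$ of edges let $\nu_U=\min_{e\in U}\chi_e$. Then $\nu=\nu_{E(G')}$, and the case of a graph without edges is trivial. For signs $a,a'$ we have $\Maj(a,a',aa')=\min(a,a')$. Hence
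\begin{equation}\label{eq:not}
\nu_{U\cup U'}\,y=\Maj\big(\nu_Uy,\ \nu_{U'}y,\ \nu_U\nu_{U'}y\big).
\end{equation}
Splitting the edge set in halves gives four recursive calls at each level. In total there are at most $4|E(G')|^2$ multiplications by a single $\chi_e$.
\end{proof}

Now fix a reference sign $b$ at $o$, and represent a bit $z\in\{\pm1\}$ by the sign $bz$. The representation $b\chi_e$ of each gauge-fixed coupling is available. The identity
\[
\Maj(b,bz,bz')=b\max(z,z')
\]
provides OR, and Lemma~\ref{lem:not} provides NOT whenever $G'$ is frustrated. Replacing the gates of a circuit one by one gives the following.

\begin{lemma}\label{lem:compile}
Let $\mathcal A$ be a Boolean circuit, and let $b,y_1,\dots,y_n$ be signs at $o$. There is a program, independent of $J$ and of length polynomial in the sizes of $\mathcal A$ and $G'$, that produces $b\,\mathcal A(\chi,by_1,\dots,by_n)$ at $o$ whenever $G'$ is frustrated. If $G'$ is not frustrated and $n=0$, then every sign that it produces at $o$ equals $b$.
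\end{lemma}

\subsection{Proof of Theorem~\ref{thm:poly}}

Take $G'=G$ with the spanning tree that defines $\hat J$, so that $\chi=\hat J$. Create one seed $b$ at the root and apply Lemma~\ref{lem:compile} to $A$. Move the $i$th result along the tree to site $i$, and output it there.

If $G$ is frustrated, the output is $y=b\,g\,A(\hat J)$, and $H_J(y)=H_{\hat J}(A(\hat J))$. If $G$ is not frustrated, the output is $y=bg$, which satisfies every bond. Equation~\eqref{eq:main} holds for $y$ in both cases.

The program has $n\le(NS)^C$ instructions. Proposition~\ref{prop:modules} with $p=\varepsilon/(2n)$ implements it by a network of at most $(NS/\varepsilon)^C$ gates, which fails with probability at most $\varepsilon/2$. For protocol O, apply Proposition~\ref{prop:embed}(a). For protocol R, apply Proposition~\ref{prop:embed}(b) with $r=N+2D+3$. A horizon $T\le(NS/\varepsilon)^C$ makes the expected number of wrong sites at most $\varepsilon/2$. \qed

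\subsection{Local algorithms without negation}

With boundedly many layers, a site cannot use a distant frustrated loop. In a locally tree-like graph, most sites therefore have no NOT gate at all. We show that they do not need one.

Fix an $R$-local algorithm $A$. For $s\in\{\pm1\}^V$ define
\[
X_i^J(s)=s_iA_i(J^s).
\]
Then $H_J(X^J(s))=H_{J^s}(A(J^s))$. The function $X_i^J$ is odd in $s$, depends only on the restriction of $s$ to $B(i,R)$, and is gauge covariant:
\begin{equation}\label{eq:cov}
X_i^{J^h}(hs)=h_iX_i^J(s)\qquad\text{for every gauge }h .
\end{equation}

\begin{lemma}\label{lem:shift}
The functions $X_i^J$ can be modified so that these three properties are preserved, $\E_sH_J(X^J(s))$ does not increase for any $J$, and the following also hold. The function $X_i^J$ depends only on the couplings in $B(i,2R)$. If those couplings are all $+1$, it is nondecreasing in $s$.
\end{lemma}

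\begin{proof}
Process the sites $v=1,\dots,N$ in turn. If $B(v,R)$ is frustrated, do nothing. Otherwise there is a unique gauge $g^v$ on $B(v,R)$ with $g^v_v=1$ and $J_{ij}=g^v_ig^v_j$. For each $i\in B(v,R)$, and each value of the other coordinates of $s$, sort the two values of $g^v_iX_i^J$ at $s_v=-1$ and $s_v=+1$ into increasing order.

Consider the sum of $J_{ij}X_i^JX_j^J$ over $s_v=\pm1$. If both endpoints lie in $B(v,R)$, the summand is $(g^v_iX_i^J)(g^v_jX_j^J)$. Sorting both factors cannot decrease the sum. If an endpoint lies outside the ball, its function does not depend on $s_v$, and the sum is unchanged. Thus the expected energy does not increase.

Sorting commutes with negating both the values and the variable $s_v$. It therefore preserves oddness. It also preserves Eq.~\eqref{eq:cov}, since a gauge $h$ multiplies both $g^v_iX_i^J$ and $s_v$ by $h_v$. It introduces no dependence on coordinates outside $B(i,R)$. The modification of $X_i^J$ involves only that function and the couplings in balls $B(v,R)\subseteq B(i,2R)$.

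If these couplings are all $+1$, then $X_i^J$ is sorted upward in each of its coordinates. The minimum and the maximum of two nondecreasing functions are nondecreasing. Hence each step preserves the monotonicity obtained in earlier steps.
\end{proof}

Every odd nondecreasing function $\Phi:\{\pm1\}^n\to\{\pm1\}$ is a formula in $\Maj$~\cite{post}. For $n\le2$ it is a coordinate. For $n\ge3$, use induction and the identity
\[
\Phi(y_1,y_2,y_3,\cdot)=\Maj\big(\Phi(y_1,y_1,y_3,\cdot),\ \Phi(y_1,y_2,y_2,\cdot),\ \Phi(y_3,y_2,y_3,\cdot)\big).
\]
The identity holds because, unless $y_1=y_2=y_3$, one substitution raises a coordinate, one lowers a coordinate, and one changes nothing.

\begin{proof}[Proof of Theorem~\ref{thm:local}(i)]
Create a seed $s_v$ at every site. For each $i$, take $G'=B(i,2R)$ with root $i$ and any spanning tree. For $v\in B(i,R)$, copy $s_v$ and move it along the tree to $i$. It arrives as $y_v=g_vs_v$. Put $b=y_i$. For the functions of Lemma~\ref{lem:shift}, covariance and oddness give
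\[
X_i^J(s)=X_i^\chi(y)=b\,X_i^\chi(by).
\]

By Lemma~\ref{lem:compile}, a program produces a sign $Z$ that equals $X_i^J(s)$ whenever $G'$ is frustrated. If $G'$ is not frustrated, then $\chi\equiv1$, and $X_i^J(s)=\Phi_i(y)$ for a fixed odd nondecreasing function $\Phi_i$. A program computes $\Phi_i(y)$ using only \textsc{copy} and \textsc{vote}. Output
\[
\Maj\big(\Phi_i(y),\ \nu\,\Phi_i(y),\ Z\big).
\]
This equals $\Phi_i(y)$ when $\nu=+1$, and $Z$ when $\nu=-1$. It is therefore $X_i^J(s)$ in both cases.

The number of instructions at any site, and the number $n_0$ on which any output depends, are bounded in terms of $d$ and $R$. By Proposition~\ref{prop:modules}, each output is wrong with probability at most $n_0p$. This raises the expected energy per spin by at most $2dn_0p$. Choose $p$ so that this is at most $\varepsilon/2$.

After unused gates are discarded, $D$ and $W$ are bounded in terms of $d$, $R$ and $\varepsilon$. Apply Proposition~\ref{prop:embed}(a) with accuracy $\min(1/2,\varepsilon/(2d))$, or part (b) with $r=2D+3$ and $T$ large. In the second case $\ell$ is bounded, and the expected energy depends only on the laws of the pairs $(y'_i,y'_j)$. This proves Eq.~\eqref{eq:local}.
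\end{proof}

\subsection{A power law on the square lattice}\label{sec:lattice}

We now prove Corollary~\ref{cor}(b). Let $a=\lceil16/\varepsilon\rceil$. If $n<a$, the claim follows from the proof of Corollary~\ref{cor}(a) with accuracy $\varepsilon/8$.

Otherwise, cut the torus into planar rectangles with sides in $[a,2a)$. This removes at most $2N/a$ edges. Joining exact ground states of the rectangles gives an energy at most $4N/a$ above the optimum. Run the program from the proof of Theorem~\ref{thm:poly} in each rectangle, with its own seed and a circuit for the planar algorithm~\cite{barahona}.

Each program has at most $a^C$ instructions, so we may take $p=a^{-C}$. Balls in the lattice grow polynomially with their radius. Hence $D$, $W$ and $\ell$ are at most $a^C$ for $r=2D+3$. Proposition~\ref{prop:embed} now gives residual energy per spin at most $\varepsilon$ with $M,T\le\varepsilon^{-C}$. \qed

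\section{Conclusion}

For regular $\pm J$ models, the choice of permutations in an $M$-layer lift is as powerful as the choice of an algorithm. Polynomially many layers match polynomial-size circuits, and boundedly many layers and sweeps match local algorithms. The couplings, the greedy rule and the random start are unchanged. Frustration plays a double role: it creates the local minima, and it supplies the negation that lets a lift avoid them. When frustration is absent, the same wiring returns the ground state.

The results have definite limits. The constants are enormous, and the lifts do not run faster than the algorithms that they reproduce. Under random-order sweeps we control one layer at a typical time, not a final fixed point. We have not treated external fields, unequal coupling strengths or irregular graphs.

Most importantly, our permutations vary from edge to edge. Theorems~\ref{thm:local}(ii) and~\ref{thm:sym} apply to lifts sampled from a single mixing kernel, but the constructions do not. Whether such a kernel, and in particular the ring of Ref.~\cite{leleu}, can reach the threshold of Theorem~\ref{thm:local} remains open.

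\appendix

\section{Light cone and converse bounds}\label{app:cone}

We realize random-order sweeps by updating each spin during sweep $k$ at an independent uniform time in $(k-1,k)$. A \emph{chain} is a sequence of updates at increasing times, in which each updated spin reads the previous one.

\begin{lemma}\label{lem:cone}
Within $T$ sweeps, the probability that some chain of $n$ updates ends at a given spin is at most $(dT)^n/n!$.
\end{lemma}

\begin{proof}
There are at most $d^{n-1}$ possible sequences of spins. Distinct updates have independent times. For each sequence of spins, summing over the sweeps in which the updates occur bounds the expected number of chains by the volume of $\{0<t_1<\dots<t_n<T\}$. This volume is $T^n/n!$.
\end{proof}

Write $\delta_R=(dT)^R/R!$.

\begin{proof}[Proof of Theorem~\ref{thm:local}(ii)]
Let $\tilde x_i$ be the final value of $(i,\alpha)$ when all couplings outside $B(i,R)$ are replaced by $+1$. It equals $x_{i,\alpha}$ unless a chain of $R$ updates ends at that spin. Conditionally on all randomness other than $J$, the map $J\mapsto\tilde x$ is an $R$-local algorithm. Changing one spin changes the energy by at most $2d$. Hence $\E H_J(x^\alpha)\ge Ne_R(G)-2dN\delta_R$.
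\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
A symmetric lift is a covering graph of $G$. For each spin, let $\tilde x$ be its final value when all spins at distance at least $R$ from it are held at their initial values. By Lemma~\ref{lem:cone}, this differs from its true value with probability at most $\delta_R$.

The radius-$R$ neighborhood of any edge, in $G$ or in the lift, is the same tree, and its couplings can be gauged to $+1$. The expectation of $J_{ij}$ times the product of the two truncated values is therefore one number $\kappa$, common to all these edges.

Suppose that $ij\in E$ but $(i,\alpha)$ and $(j,\alpha)$ are not adjacent in the lift. A path between them projects to a non-backtracking walk from $i$ to $j$ of length at least two. By the girth assumption its length exceeds $2R$. The two truncated values are then independent, and each has mean zero.

Thus $\E H_J(\tilde x^\alpha)=-\kappa n_\alpha$ for some $0\le n_\alpha\le|E|$, while the corresponding value for the unlifted model is $-\kappa|E|$. If $\kappa\ge0$, the first is at least the second. If $\kappa<0$, the first is nonnegative, whereas $\E H_J(x)\le0$ because the unlifted energy starts with mean zero and never increases. Each truncation costs at most $2dN\delta_R$, which proves the claim.
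\end{proof}

\section{Construction of permutations}\label{app:perm}

This appendix proves Proposition~\ref{prop:embed}. For each ordered edge we prescribe an injective partial assignment of readers to spins. We then complete it arbitrarily to a permutation.

The \emph{level} of a gate is the largest number of gates on a path ending at it. Reserve $W$ layers for each of the levels $1,\dots,D$, in increasing order, followed by one layer for the output gates. Place the gates in these layers and copy the wires of the network. It remains to supply the free inputs.

\subsection{Ordered sweep}

After the output layer, add $n$ \emph{tail} layers and then $dW$ \emph{source} layers. At site $j$, reserve $W$ source spins for each neighbor. Wire the free inputs to distinct source spins.

During the sweep, each gate reads the final values of earlier gates and the initial values of source spins. The latter are independent and fair. Hence the output layer has the law of $y$.

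In a tail layer $\alpha$, let $(i,\alpha)$ read $(j,\alpha)$ if $j<i$, and $(j,\alpha-1)$ if $j>i$. This assignment is injective on each ordered edge. Layer $\alpha$ is then the result of one sequential greedy sweep of the base model, started from layer $\alpha-1$. The energy therefore does not increase along the tail. Taking $n=\lceil(D+d)W/\varepsilon\rceil$ proves part (a).

\subsection{Random-order sweeps}

Source spins would now be overwritten. We replace them by long delay lines whose outputs change rarely.

Let $\Gamma$ be a set of ordered edges such that the endpoints of different members are at distance at least two. A \emph{$\Gamma$-line} consists of layers $1,\dots,w$ in which every spin reads its own layer, with one exception. For $(i,j)\in\Gamma$ and $n\ge2$, the spin $(i,n)$ reads $(j,n-1)$. The input of $(i,1)$ from $j$ is left unassigned. The spin $(j,w)$ is not yet read from site $i$, and we call it a \emph{tap}.

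The \emph{infinite $\Gamma$-line} is defined in the same way with $n\in\mathbb Z$. Its dynamics is well defined by Lemma~\ref{lem:cone}. Appendix~\ref{app:freeze} proves the following.

\begin{lemma}\label{lem:freeze}
In the infinite $\Gamma$-line, for every $J$ and every fixed $n$, the expected total number of flips of the spins $(j,n)$ with $(i,j)\in\Gamma$ during the first $T$ sweeps is at most $Cd^2NT^{9/10}$.
\end{lemma}

Color the free inputs greedily with $\ell$ colors, so that any two whose gates are within distance $r$ get different colors. Each color determines an admissible set $\Gamma$. Give each color a $\Gamma$-line of length $w=10dT$, and wire each free input to its tap.

Couple each line to its own infinite line by sharing the initial values, tie signs and update times on layers $1,\dots,w$. The infinite lines are independent of one another and of the tie signs of the gates. A discrepancy can enter a line only at layer $1$, and it needs a chain of at least $w$ updates to reach a tap. By Lemma~\ref{lem:cone}, a given tap follows its infinite counterpart throughout the first $T$ sweeps, except with probability at most $(dT)^w/w!\le1/T$.

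Let $t$ be the number of sweeps. Define $y'$ by evaluating the network with each free input equal to its infinite-line tap at the end of sweep $\max(t-D,0)$. Given $t$, these values are fair by flip symmetry, and they are independent for different colors. The outputs at two adjacent sites depend only on free inputs within distance $2D+1$ of one another. These have different colors, so the pair has the correct law. If $r\ge N$, all colors are different and $y'$ has the law of $y$.

Suppose that $t>D$. Call a free input \emph{bad} if its tap ever disagrees with its infinite counterpart, or if that counterpart flips during the last $D$ sweeps. If no input upstream of an output is bad, then the levels leading to it become correct one sweep after another. That output then agrees with $y'$ at time $t$.

By Lemma~\ref{lem:freeze}, the expected number of bad inputs is at most
\[
\ell\,\big(Cd^2DNT^{-1/10}+N/T\big).
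\]
Each affects only outputs within distance $D$, of which there are at most $\ell$. The event $t\le D$ contributes at most $ND/T$ further wrong sites in expectation. This proves part (b). \qed

\section{Freezing of a delay line}\label{app:freeze}

This appendix proves Lemma~\ref{lem:freeze}. Call a spin a \emph{terminal} if its site is an endpoint of a member of $\Gamma$. We first show that the other spins flip only boundedly often on average. We then show that the remaining activity of the terminals dies out by coalescence.

\subsection{Dissipation}

Associate with layer $n$ the quantity
\[
\mathcal E_n=-\sum_{uv\in E\setminus\Gamma}J_{uv}\,x_{u,n}x_{v,n}
-\sum_{(i,j)\in\Gamma}J_{ij}\big(x_{j,n-1}x_{i,n}+x_{i,n}x_{j,n}\big),
\]
where $E\setminus\Gamma$ omits the underlying edges of $\Gamma$.

When a spin of layer $n$ flips in a local field $h$, the terms that make up its own field lower $\mathcal E_n$ by $2|h|$. A non-terminal appears in no other term. A terminal appears in exactly one other term, belonging to $\mathcal E_n$ or to $\mathcal E_{n+1}$, and that term rises by at most $2$.

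The flips of a given spin dissipate a total $\sum2|h|$ of at least $2k-2$, where $k$ is their number. For odd $d$, this holds because $|h|\ge1$. For even $d$, every second flip goes against the tie sign and so has $|h|\ge2$.

The law of the line is invariant under shifts of $n$. Hence the expected increase that a layer passes to the next equals the one that it receives from the previous layer. In the expected balance of $\mathcal E_n$, the increases caused by terminal flips are therefore cancelled by their dissipation, up to at most $2$ per spin. Since $|\mathcal E_n|\le2|E|=dN$, we obtain, for every time horizon,
\begin{equation}\label{eq:diss}
\E\,\#\{\text{flips of non-terminals in one layer}\}\le(d+1)N\le2dN .
\end{equation}

\subsection{Coalescence}

Fix $(i,j)\in\Gamma$, and write $z_{2n}=(j,n)$ and $z_{2n-1}=(i,n)$. Then $z_k$ reads $z_{k-1}$. Its other inputs are non-terminals in its own layer, which we call \emph{side inputs}. By shift invariance, it suffices to count the flips of $z_0$.

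Fix an integer $\tau\ge2$ and a sweep $t>\tau$. Let $\mathcal Q$ be the event that no side input of $z_{-\tau^2},\dots,z_0$ flips during sweeps $t-\tau+1,\dots,t$. These spins lie in at most $\tau^2$ layers. Each non-terminal is a side input of at most $d$ terminals, and each flip belongs to at most $\tau$ such time windows. By Eq.~\eqref{eq:diss},
\begin{equation}\label{eq:Q}
\sum_{(i,j)\in\Gamma}\ \sum_{t\le T}\PP(\mathcal Q^c)\le2d^2N\tau^3 .
\end{equation}
On $\mathcal Q$, every update of one of these terminals during the window has the form $z_k\leftarrow\psi_k(z_{k-1})$, with a function $\psi_k$ that does not change.

Let $\theta_k$ be the update time of $z_k$ in a given sweep. Let $\lambda(k)\ge1$ be the largest integer such that
\[
\theta_k>\theta_{k-1}>\dots>\theta_{k-\lambda(k)+1}.
\]
On $\mathcal Q$, and within the range of indices above, the value of $z_k$ after the sweep is obtained from the value of $z_{k-\lambda(k)}$ before the sweep by applying the intermediate functions $\psi$. We have $\PP(\lambda(k)\ge n)=1/n!$. Moreover, the map $k\mapsto k-\lambda(k)$ is nondecreasing. Iterating these maps backward through the sweeps defines a \emph{lineage}, which depends only on the update times.

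Follow the lineages of $z_0$ from the end of sweep $t$ and from the end of sweep $t-1$. At the end of sweep $t-1$, the gap between them has mean $\sum_{n\ge1}1/n!<2$. Going further back, the gap is a nonnegative martingale that is absorbed at zero, because the two jumps have the same law. Its increments have bounded fourth moments.

While the gap is positive, its increment is nonzero with conditional probability at least $1/4$. For a gap of one, the lineages merge with probability $1/2$. For a larger gap, the event that the first jump equals $1$ and the event that the second jump exceeds $1$ involve disjoint pairs of update times. Each has probability $1/2$.

Stop the gap when it reaches zero, when it reaches $a=\tau^{1/3}$ or more, or after $\tau-1$ steps. It stops at or above $a$ with probability at most $2/a$. Its stopped second moment is at most $C(a^2+\sqrt\tau)$, because the largest of $\tau$ increments has second moment at most $C\sqrt\tau$. The conditional variances are at least $1/4$, so the expected stopping time is at most $Ca^2$. The lineages therefore fail to merge within the window with probability at most
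\[
2/a+Ca^2/\tau\le C\tau^{-1/3}.
\]
The probability that they pass below the index $-\tau^2$ within the window is at most $2/\tau$, by Markov's inequality.

Suppose that $\mathcal Q$ holds and that the lineages merge without leaving this range. The values of $z_0$ after sweeps $t-1$ and $t$ are then the same function of the same earlier value. Hence $z_0$ does not flip in sweep $t$.

Summing over $t$ and $\Gamma$, using Eq.~\eqref{eq:Q}, and counting the first $\tau$ sweeps separately, we bound the expected number of flips by
\[
N\tau+CNT\tau^{-1/3}+2d^2N\tau^3 .
\]
The choice $\tau=\lceil T^{3/10}\rceil+1$ proves Lemma~\ref{lem:freeze}. \qed

\begin{thebibliography}{99}
\bibitem{toulouse} G. Toulouse, Theory of the frustration effect in spin glasses: I, Commun. Phys. \textbf{2}, 115 (1977).
\bibitem{vontobel} P. O. Vontobel, Counting in graph covers: A combinatorial characterization of the Bethe entropy function, IEEE Trans. Inf. Theory \textbf{59}, 6018 (2013).
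\bibitem{altieri} A. Altieri, M. C. Angelini, C. Lucibello, G. Parisi, F. Ricci-Tersenghi, and T. Rizzo, Loop expansion around the Bethe approximation through the $M$-layer construction, J. Stat. Mech. (2017) 113303.
\bibitem{leleu} T. Leleu, S. Reifenstein, A. Yamamura, and S. Ganguli, Reshaping global loop structure to accelerate local optimization by smoothing rugged landscapes, arXiv:2602.01490 (2026).
\bibitem{moore} C. Moore, Majority-vote cellular automata, Ising dynamics, and P-completeness, J. Stat. Phys. \textbf{88}, 795 (1997).
\bibitem{montealegre} P. Montealegre and M. R\'ios-Wilson, The two-dimensional majority rule is P-complete, arXiv:2610.04311 (2026).
\bibitem{crosson} E. Crosson, D. Bacon, and K. R. Brown, Making classical ground state spin computing fault-tolerant, arXiv:1006.4388 (2010).
\bibitem{gu} M. Gu and A. Perales, Encoding universal computation in the ground states of Ising lattices, arXiv:1204.1084 (2012).
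\bibitem{baldassi} C. Baldassi \emph{et al.}, Unreasonable effectiveness of learning neural networks: From accessible states and robust ensembles to basic algorithmic schemes, Proc. Natl. Acad. Sci. USA \textbf{113}, E7655 (2016).
\bibitem{angelini} M. C. Angelini and F. Ricci-Tersenghi, Monte Carlo algorithms are very effective in finding the largest independent set in sparse random graphs, Phys. Rev. E \textbf{100}, 013302 (2019).
\bibitem{vonneumann} J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in \emph{Automata Studies} (Princeton University Press, 1956), p. 43.
\bibitem{kleitman} D. J. Kleitman, Families of non-disjoint subsets, J. Combin. Theory \textbf{1}, 153 (1966).
\bibitem{benor} M. Ben-Or and N. Linial, Collective coin flipping, in \emph{Randomness and Computation} (JAI Press, 1989), p. 91.
\bibitem{post} E. L. Post, \emph{The Two-Valued Iterative Systems of Mathematical Logic} (Princeton University Press, 1941).
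\bibitem{angluin} D. Angluin, Local and global properties in networks of processors, in \emph{Proc. 12th ACM Symposium on Theory of Computing} (1980), p. 82.
\bibitem{barahona} F. Barahona, On the computational complexity of Ising spin glass models, J. Phys. A \textbf{15}, 3241 (1982).
\bibitem{galluccio} A. Galluccio, M. Loebl, and J. Vondr\'ak, Optimization via enumeration: A new algorithm for the Max Cut problem, Math. Program. \textbf{90}, 273 (2001).
\bibitem{gw} M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, J. ACM \textbf{42}, 1115 (1995).
\bibitem{montanari} A. Montanari, Optimization of the Sherrington--Kirkpatrick Hamiltonian, in \emph{Proc. 60th IEEE Symposium on Foundations of Computer Science} (2019), p. 1417.
\bibitem{lopatto} P. Lopatto, Full replica symmetry breaking in the Sherrington--Kirkpatrick model, arXiv:2607.11756 (2026), Theorem 1.1.
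\bibitem{giotis} I. Giotis and V. Guruswami, Correlation clustering with a fixed number of clusters, Theory Comput. \textbf{2}, 249 (2006).
\end{thebibliography}

\end{document}
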